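\documentclass[pra,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\RDE}{R^{\mathrm{DE}}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Test Risk of Quantum Kernel Ridge Regression from the Normal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
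In high dimensions, the test risk of ridge regression is close to a deterministic function of the population covariance and the target.
Kamisoyama, Nagano, and Terashi proved this for quantum kernel ridge regression (QKRR) by combining a resolvent concentration theorem with a complex-analytic differentiation argument.
In this work, we give a short, self-contained proof of their theorem, based on a difference-of-squares identity for the population risk.
For features of norm at most one, which include those of QKRR, the identity reduces the theorem to the law of large numbers.
For general concentrated features, it supplies an affine multiplier that turns the normal equation into one linear equation for the expected risk, and the only external result needed is the Gaussian Poincar\'e inequality.
Both arguments give almost-sure convergence and finite-sample error bounds.
\end{abstract}

\maketitle

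\section{Introduction}
A quantum kernel method is a linear model whose features are the coordinates of a quantum state.
Its generalization can therefore be studied with the risk formulas of classical ridge regression.
These formulas take one line to state, but their proofs usually rest on a substantial amount of random matrix theory (RMT).
This paper shows that very little of that theory is needed when the regularization parameter is fixed.

\subsection{Risk Formulas in Classical Machine Learning}
The bias and the variance of ridge regression are quadratic in the resolvent of the sample covariance matrix.
The usual analysis first finds a \emph{deterministic equivalent} (DE) of one resolvent and then passes to a product of two, often by differentiating in a parameter.
For features with independent coordinates after whitening, this gives the risk for random targets~\cite{dobriban} and for deterministic targets~\cite{hastie,bach}.
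Jacot \emph{et al.}~\cite{jacot} treated kernel regression under a Gaussian assumption and wrote the risk as a multiple of the risk of a population ridge solution, which is the form we use.
Refs.~\cite{cheng,misiakiewicz} prove dimension-free, multiplicative approximations under concentration hypotheses on the whitened features.
Louart~\cite{louartnew} covers dependent coordinates and non-identically distributed samples.
He obtains products of two resolvents from complex matrix parameters and Cauchy's formula, and applies them to ridge regression.

Elementary arguments are known for neighboring questions.
The closest in method are those of Yaskov~\cite{yaskov} and of Mourtada and Rosasco~\cite{mourtada}, which both combine exchangeability with the Sherman--Morrison formula.
The former proves the Marchenko--Pastur law, and the latter gives an upper bound on the expected ridge risk for bounded features.
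Neither identifies the exact risk in the proportional regime.
Exact risk equations have also been derived by removing both samples and feature coordinates, rigorously for robust regression~\cite{elkaroui} and by the cavity method for kernel regression~\cite{clark}.

\subsection{Risk Formulas in Quantum Machine Learning}
For quantum kernels, Ref.~\cite{canatar} used a risk formula from the replica method, and Ref.~\cite{kempkes} studied double descent without regularization.
Kamisoyama, Nagano, and Terashi~\cite[Theorem~1]{knt} then proved an almost-sure DE for the test risk of quantum kernel ridge regression (QKRR).
Two aspects of their proof motivate the present work.

\paragraph{Analytic Machinery\,:}
Ref.~\cite{knt} imports the resolvent theorem of Louart and Couillet~\cite{louartold} and applies it to a family of perturbed features.
It continues the effective regularization parameter to complex disks by Rouch\'e's theorem, uniformly in the dimension, and differentiates the limit by Vitali's theorem.
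This is done once for the bias and once for the variance.
Our proof uses none of these steps.

\paragraph{Role of Normalization\,:}
Pure-state feature vectors have norm one, and Ref.~\cite[Corollary~2]{knt} observes that the formula simplifies as a result.
We show that the proof then shrinks to a few lines.
However, the argument of Ref.~\cite{knt} also covers Lipschitz images of Gaussian vectors that are not normalized, for which the formula does not simplify.
To retain the full strength of their result, we prove that case as well.

\subsection{Our Contributions}
The risk formula is known, and so are the leave-one-out and concentration techniques below.
What we have not found in earlier work is the choice of multiplier that closes the equation for the risk.
\begin{enumerate}
\item \textbf{Risk Identity (Section~\ref{subsec:identity}):}
We write the population risk in terms of an affine function $w$ of the parameter vector (Proposition~\ref{prop:identity}).
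Both proofs rest on this identity.
\item \textbf{Normalized Features (Appendix~\ref{app:normalized}):}
We prove the QKRR theorem with no condition on the circuit or the input distribution.
The proof also allows a vanishing regularization parameter, in a regime left outside the scope of Ref.~\cite{knt}.
\item \textbf{Concentrated Features (Appendix~\ref{app:concentrated}):}
We prove the general case by multiplying the normal equation by $w$ and removing one sample.
Bias and variance are treated together.
Only two scalars have to be evaluated, and both come from one trace identity.
No DE of a bilinear form in the resolvent, or of a product of resolvents, is used.
\end{enumerate}
Section~\ref{sec:setup} fixes the model, Section~\ref{sec:analysis} states and explains the results, and Section~\ref{sec:conclusion} discusses their limits.
The appendices contain a table of notations and the two proofs.

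\section{Problem Setup}\label{sec:setup}
This section describes the features (Section~\ref{subsec:features}), the test risk (Section~\ref{subsec:risk}), and the formula that approximates it (Section~\ref{subsec:formula}).
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^r}:=(\E|Y|^r)^{1/r}$.

\subsection{Feature Vectors}\label{subsec:features}
Let $x_1,\dots,x_N\in\bbR^p$ be i.i.d., with second-moment matrix $\Sigma:=\E[x_1x_1\T]$.
Each of the following assumptions will suffice by itself.

\begin{assumption}[Normalized features]\label{ass:normalized}
$\|x_i\|\le1$ almost surely.
\end{assumption}

\begin{assumption}[Concentrated features]\label{ass:concentrated}
$x_i=\Omega(z_i)$, where the $z_i$ are i.i.d.\ standard Gaussian vectors of any finite dimension, $\Omega$ is $C_1$-Lipschitz, and $\|\E x_i\|\le C_2$.
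\end{assumption}

In QKRR, $x_i$ is obtained from a state $\rho(u_i)$ by taking its coefficients in the normalized Pauli basis and expressing them in an orthonormal basis of the effective feature space, whose dimension is $p$.
Hence $\|x_i\|^2\le\Tr[\rho(u_i)^2]\le1$, and Assumption~\ref{ass:normalized} holds automatically.
Ref.~\cite{knt} works under Assumption~\ref{ass:concentrated}, with $C_2$ bounded and $C_1$ at most polylogarithmic in $p$.
Its conditions on the input dimension, the circuit depth, and the number of qubits serve to bound $C_1$.

\subsection{Ridge Regression and Its Test Risk}\label{subsec:risk}
The labels are $y_i=x_i\T\theta_*+\varepsilon_i$, where $\theta_*$ is deterministic.
The noise variables are i.i.d., independent of the features, and centered with variance $\sigma^2$.
Let $X$ be the matrix with rows $x_i\T$, and for $\lambda>0$ put
\begin{equation}
\hat\Sigma:=\frac1N X\T X,\qquad G:=(\hat\Sigma+\lambda I)^{-1},\qquad \hat\theta:=\frac1N G\sum_{i=1}^N y_ix_i .
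\end{equation}
Equivalently, the ridge estimator $\hat\theta$ solves the \emph{normal equation}
\begin{equation}\label{eq:normal}
\lambda\hat\theta=\frac1N\sum_{i=1}^N(y_i-x_i\T\hat\theta)\,x_i .
\end{equation}
The mean squared error of a vector $\theta$ on a fresh sample is the population risk
\begin{equation}
\calL(\theta):=\sigma^2+(\theta-\theta_*)\T\Sigma(\theta-\theta_*).
\end{equation}
The \emph{test risk} is $R:=\E[\calL(\hat\theta)\mid X]$.
We have $\hat\theta=\bar\theta+GX\T\varepsilon/N$, where $\bar\theta:=G\hat\Sigma\theta_*=\theta_*-\lambda G\theta_*$.
Since $G\hat\Sigma G=G-\lambda G^2$, it follows that
\begin{equation}\label{eq:BV}
R=\calB+\calV+\sigma^2,\qquad
\calB:=\calL(\bar\theta)-\sigma^2=\lambda^2\theta_*\T G\Sigma G\theta_*,\qquad
\calV:=\frac{\sigma^2}{N}\Tr[\Sigma(G-\lambda G^2)] .
\end{equation}

\subsection{Effective Regularization and the Risk Formula}\label{subsec:formula}
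The effective regularization parameter $\kappa>0$ is defined by
\begin{equation}\label{eq:kappa}
\frac1N\Tr[\Sigma(\Sigma+\kappa I)^{-1}]+\frac\lambda\kappa=1 .
\end{equation}
The left-hand side decreases continuously and strictly from $\infty$ to $0$, so there is exactly one solution.
Put
\begin{equation}
P:=\Sigma(\Sigma+\kappa I)^{-1},\qquad s:=\frac\lambda\kappa=1-\frac1N\Tr P,\qquad \eta:=\frac1N\Tr P^2,\qquad \theta_\kappa:=P\theta_* .
\end{equation}
The matrix $P$ commutes with $\Sigma$ and satisfies $0\preceq P\preceq I$ and $\kappa P=\Sigma(I-P)\preceq\Sigma$.
Therefore
\begin{equation}\label{eq:basic}
0\le\kappa-\lambda=\frac\kappa N\Tr P\le\frac{\Tr\Sigma}{N},
\qquad
1\le\frac1{1-\eta}\le\frac1s\le1+\frac{\Tr\Sigma}{N\lambda}.
\end{equation}
With $\beta_*:=\Sigma^{1/2}\theta_*$, the formula of Ref.~\cite{knt} is
\begin{equation}\label{eq:DE}
\RDE:=\underbrace{\frac{\kappa^2}{1-\eta}\,\beta_*\T(\Sigma+\kappa I)^{-2}\beta_*}_{\calB^{\mathrm{DE}}}
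+\underbrace{\frac{\sigma^2\eta}{1-\eta}}_{\calV^{\mathrm{DE}}}+\sigma^2
=\frac{\calL(\theta_\kappa)}{1-\eta},
\end{equation}
where the last equality uses $\theta_*-\theta_\kappa=\kappa(\Sigma+\kappa I)^{-1}\theta_*$.

\section{Elementary Analysis of the Test Risk}\label{sec:analysis}
Equation~\eqref{eq:DE} suggests comparing the estimator with the population ridge solution $\theta_\kappa$.
Section~\ref{subsec:identity} makes this comparison exactly, and Section~\ref{subsec:main} states its consequences.

\subsection{An Identity for the Population Risk}\label{subsec:identity}
\begin{proposition}[Risk Identity]\label{prop:identity}
Let $w(\theta):=P(\theta+\theta_\kappa-2\theta_*)$. For every $\theta\in\bbR^p$,
\begin{equation}\label{eq:identity}
\calL(\theta)-\calL(\theta_\kappa)=w(\theta)\T\bigl[\kappa\theta-\Sigma(\theta_*-\theta)\bigr].
\end{equation}
\end{proposition}
\begin{proof}
The bracket equals $(\Sigma+\kappa I)(\theta-\theta_\kappa)$, and $P(\Sigma+\kappa I)=\Sigma$.
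The right-hand side is therefore $(\theta+\theta_\kappa-2\theta_*)\T\Sigma(\theta-\theta_\kappa)$, which is the factored form of the difference of squares on the left.
\end{proof}

\subsection{Convergence of the Test Risk}\label{subsec:main}
\begin{definition}[Deterministic equivalent]
Consider a sequence of models indexed by $p$, defined on a common probability space with arbitrary dependence between different $p$.
For random $a_p$ and deterministic $b_p$, we write $a_p\asymp b_p$ if $a_p-b_p\to0$ almost surely.
\end{definition}

We obtain such statements from the following bounds, which hold for all $p$ and $N$.

\begin{theorem}[Finite-Sample Approximation of the Test Risk]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:normalized}, we have $\E\|\hat\Sigma-\Sigma\|_F^4\le48/N^2$ and, for every $\lambda>0$,
\begin{equation}\label{eq:main1}
|R-\RDE|\le2\|\theta_*\|^2\Bigl(\|\hat\Sigma-\Sigma\|+\frac1N\Bigr)+\frac{\sigma^2+\|\theta_*\|^2}{N\lambda}.
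\end{equation}
\item[(ii)] Under Assumption~\ref{ass:concentrated}, let $M\ge2$ be an upper bound for $C_1$, $C_2$, $\|\theta_*\|$, $\sigma$, $p/N$, $\lambda$, and $1/\lambda$.
Then, for an absolute constant $c$,
\begin{equation}\label{eq:main2}
\|R-\RDE\|_{L^4}\le\frac{M^c}{\sqrt N}.
\end{equation}
\end{enumerate}
\end{theorem}

Part~(i) is proved in Appendix~\ref{app:normalized} and part~(ii) in Appendix~\ref{app:concentrated}.
The two proofs are independent, and either one implies Theorem~1 of Ref.~\cite{knt}, which is contained in the next statement.

\begin{corollary}[Deterministic Equivalent of the Test Risk]\label{cor:DE}
Fix $\lambda>0$, and let $p\to\infty$ with $p/N$, $\|\theta_*\|$, and $\sigma$ bounded.
Suppose that Assumption~\ref{ass:normalized} holds, or that Assumption~\ref{ass:concentrated} holds with $C_1$ and $C_2$ at most polylogarithmic in $p$.
Then
\begin{equation}
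R\asymp\RDE,\qquad \calB\asymp\calB^{\mathrm{DE}},\qquad \calV\asymp\calV^{\mathrm{DE}} .
\end{equation}
\end{corollary}
\begin{proof}
In both cases, Theorem~\ref{thm:main} gives $\E(R-\RDE)^4=O(p^{-2}\,\mathrm{poly}(\log p))$.
Thus $\sum_p(R-\RDE)^4$ has finite expectation, so its terms tend to zero almost surely.
Taking $\sigma=0$ gives the statement for $\calB$, which does not depend on $\sigma$.
Subtracting gives the statement for $\calV$.
\end{proof}

The random term in Eq.~\eqref{eq:main1} tends to zero almost surely by the same summation, and it does not involve $\lambda$.
This gives an extension at no further cost.

\begin{corollary}[Vanishing Regularization]\label{cor:vanishing}
Under Assumption~\ref{ass:normalized}, Corollary~\ref{cor:DE} remains true for every sequence $\lambda=\lambda_p$ with $N\lambda_p\to\infty$.
\end{corollary}

We now describe the mechanisms behind the two proofs.

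\paragraph{Normalized Features\,:}
At $\theta=\bar\theta$, the bracket in Eq.~\eqref{eq:identity} is controlled by $\kappa-\lambda$ and $\hat\Sigma-\Sigma$.
Both are small when $\|x_i\|\le1$, whatever the dimension.
Replacing $\hat\Sigma$ by $\Sigma$ through a law of large numbers in Frobenius norm is a classical device in kernel learning~\cite{smale}.
When $\lambda_p\to0$, Corollary~\ref{cor:vanishing} amounts to the familiar consistency of ridge regression; compare Ref.~\cite[Theorem~1]{mourtada}.

\paragraph{Concentrated Features\,:}
For $x_i\sim\mathcal N(0,I)$ and $p$ proportional to $N$, neither $\hat\Sigma-\Sigma$ nor $\eta$ is small, so a different argument is required.
Multiply Eq.~\eqref{eq:normal} by $w(\hat\theta)\T$, take expectations, and separate one sample from the estimator.
Because $w$ is affine, exactly two terms arise.
The first combines with the left-hand side to give $s$ times the right-hand side of Eq.~\eqref{eq:identity}.
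The second is the squared prediction error on the separated sample, with a coefficient close to $s\eta$.
Up to a small error, the result is
\begin{equation}\label{eq:closed}
\E R-\calL(\theta_\kappa)=\eta\,\E R .
\end{equation}
The factor $1/(1-\eta)$, which is responsible for the double-descent peak of the formula, comes from solving this equation.

\section{Conclusion}\label{sec:conclusion}
\paragraph{Summary of Contributions\,:}
We derived the test-risk DE of Ref.~\cite{knt}, including almost-sure convergence and the separate formulas for bias and variance, from Proposition~\ref{prop:identity}.
For QKRR, the only probabilistic step is a fourth-moment bound for an i.i.d.\ sum.
For general concentrated features, the proof consists of a Poincar\'e estimate and two leave-one-out computations.

\paragraph{Limitations\,:}
Our bounds are additive, and we have not optimized the exponent $c$.
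They do not replace the multiplicative bounds of Refs.~\cite{cheng,misiakiewicz} or the results of Ref.~\cite{louartnew} for non-identically distributed samples.
Like Ref.~\cite{knt}, we do not reach $\lambda=O(1/N)$ for quantum features.
By Eq.~\eqref{eq:basic}, this is the only regime in which $\eta$ can stay away from zero for such features.

\paragraph{Future Directions\,:}
The leave-one-out identity behind Eq.~\eqref{eq:closed}, namely Eq.~\eqref{eq:tested} below, is exact for every $\lambda>0$.
It would be useful to find circuit families for which its random coefficients still concentrate when $\lambda$ is of order $1/N$.

\begin{thebibliography}{99}
\bibitem{dobriban} E.~Dobriban and S.~Wager, High-dimensional asymptotics of prediction: Ridge regression and classification, Ann. Statist. \textbf{46}, 247 (2018).
\bibitem{hastie} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J.~Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, Ann. Statist. \textbf{50}, 949 (2022).
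\bibitem{bach} F.~Bach, High-dimensional analysis of double descent for linear regression with random projections, arXiv:2303.01372.
\bibitem{jacot} A.~Jacot, B.~\c{S}im\c{s}ek, F.~Spadaro, C.~Hongler, and F.~Gabriel, Kernel alignment risk estimator: Risk prediction from training data, arXiv:2006.09796.
\bibitem{cheng} C.~Cheng and A.~Montanari, Dimension free ridge regression, arXiv:2210.08571.
\bibitem{misiakiewicz} T.~Misiakiewicz and B.~Saeed, A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.
\bibitem{louartnew} C.~Louart, Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control, arXiv:2109.02644 (revised version).
\bibitem{yaskov} P.~Yaskov, A short proof of the Marchenko--Pastur theorem, arXiv:1506.04922.
\bibitem{mourtada} J.~Mourtada and L.~Rosasco, An elementary analysis of ridge regression with random design, C. R. Math. \textbf{360}, 1055 (2022).
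\bibitem{elkaroui} N.~El~Karoui, On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators, Probab. Theory Relat. Fields \textbf{170}, 95 (2018).
\bibitem{clark} D.~G.~Clark and H.~Sompolinsky, Simplified derivations for high-dimensional convex learning problems, arXiv:2412.01110.
\bibitem{canatar} A.~Canatar, E.~Peters, C.~Pehlevan, S.~M.~Wild, and R.~Shaydulin, Bandwidth enables generalization in quantum kernel models, Trans. Mach. Learn. Res. (2023).
\bibitem{kempkes} M.~Kempkes \emph{et al.}, Double descent in quantum kernel methods, arXiv:2501.10077.
\bibitem{knt} K.~Kamisoyama, L.~Nagano, and K.~Terashi, Double descent in quantum kernel ridge regression, arXiv:2604.17202.
\bibitem{louartold} C.~Louart and R.~Couillet, Spectral properties of sample covariance matrices arising from random matrices with independent non identically distributed columns, arXiv:2109.02644 (early version, as used in Ref.~\cite{knt}).
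\bibitem{smale} S.~Smale and D.-X.~Zhou, Learning theory estimates via integral operators and their approximations, Constr. Approx. \textbf{26}, 153 (2007).
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
\bibitem{pastur} L.~Pastur and M.~Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices} (American Mathematical Society, 2011).
\bibitem{rubio} F.~Rubio and X.~Mestre, Spectral convergence for a general class of random matrices, Statist. Probab. Lett. \textbf{81}, 592 (2011).
\end{thebibliography}

\appendix

\section{Table of Notations}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$N,\ \kappa,\ \eta$ & Written $N_{\mathrm{tr}}$, $\kappa_\lambda$, $\eta_\lambda$ in Ref.~\cite{knt}.\\
$R,\ \RDE$ & Test risk and its DE, written $R_{\lambda,\hat\Sigma}$, $R^{\mathrm{DE}}_{\lambda,\Sigma}$ in Ref.~\cite{knt}.\\
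$P,\ s$ & $\Sigma(\Sigma+\kappa I)^{-1}$ and $\lambda/\kappa$.\\
$\calL,\ w$ & Population risk and the multiplier of Proposition~\ref{prop:identity}.\\
$\bar\theta,\ \theta_\kappa$ & Noise-averaged estimator and population ridge solution.\\
$G,\ \hat\theta$ & Resolvent and estimator built from all samples.\\
$H,\ \theta_-$ & Resolvent and estimator built without the last sample.\\
\hline
\end{tabular}
\end{center}

\section{Proof for Normalized Features}\label{app:normalized}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Here $\Tr\Sigma\le1$.
The matrices $G\hat\Sigma$, $\lambda G$, and $I-P$ have norm at most one, so $\bar\theta$, $\theta_*-\bar\theta$, and $\theta_*-\theta_\kappa$ have norm at most $\|\theta_*\|$.
In particular, $\|w(\bar\theta)\|\le2\|\theta_*\|$.
Since $\lambda\bar\theta=\hat\Sigma(\theta_*-\bar\theta)$, Proposition~\ref{prop:identity} and Eq.~\eqref{eq:basic} give
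\begin{equation}
|\calL(\bar\theta)-\calL(\theta_\kappa)|
=\bigl|w(\bar\theta)\T\bigl[(\kappa-\lambda)\bar\theta+(\hat\Sigma-\Sigma)(\theta_*-\bar\theta)\bigr]\bigr|
\le2\|\theta_*\|^2\Bigl(\frac1N+\|\hat\Sigma-\Sigma\|\Bigr).
\end{equation}
By $0\preceq G-\lambda G^2\preceq I/\lambda$ and Eqs.~\eqref{eq:BV}, \eqref{eq:basic}, and~\eqref{eq:DE},
\begin{equation}
0\le R-\calL(\bar\theta)=\calV\le\frac{\sigma^2}{N\lambda},\qquad
0\le\RDE-\calL(\theta_\kappa)\le\frac{\calL(\theta_\kappa)}{N\lambda}\le\frac{\sigma^2+\|\theta_*\|^2}{N\lambda}.
\end{equation}
These two displays prove Eq.~\eqref{eq:main1}.

For the moment bound, the matrices $D_i:=x_ix_i\T-\Sigma$ are independent and centered, with $\|D_i\|_F\le2$.
In the expansion
\begin{equation}
N^4\E\|\hat\Sigma-\Sigma\|_F^4=\sum_{i,j,k,l}\E\bigl[\Tr(D_iD_j)\Tr(D_kD_l)\bigr],
\end{equation}
a term vanishes if some index occurs only once.
At most $3N^2$ terms remain, and each is at most $16$.
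\end{proof}

\section{Proof for Concentrated Features}\label{app:concentrated}
We prove Theorem~\ref{thm:main}(ii) in three steps: we bound fluctuations, evaluate two scalars, and derive Eq.~\eqref{eq:closed}.
Throughout, $A\lesssim B$ means $A\le M^cB$ for an absolute constant $c$ that may change from line to line, and $A\approx B$ means $|A-B|\lesssim N^{-1/2}$.
Numerical factors are absorbed because $M\ge2$.

Write $(x,y):=(x_N,y_N)$, and let
\begin{equation}
H:=\Bigl(\frac1N\sum_{i<N}x_ix_i\T+\lambda I\Bigr)^{-1},\qquad \theta_-:=\frac1NH\sum_{i<N}y_ix_i .
\end{equation}
These are $G$ and $\hat\theta$ with the last row of $X$ set to zero, and they are independent of $(x,y)$.
For $k=0,1,2$, put
\begin{equation}
q_k:=\frac1Nx\T HP^kx,\qquad m_k:=\E q_k=\frac1N\E\Tr[HP^k\Sigma],\qquad h:=\frac1{1+q_0}\in(0,1].
\end{equation}
Let $\ell:=y-x\T\theta_-$ be the prediction error on the removed sample.
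The standard leave-one-out identities are
\begin{equation}\label{eq:loo}
Gx=hHx,\qquad \hat\theta-\theta_-=\frac{h\ell}{N}Hx,\qquad y-x\T\hat\theta=h\ell .
\end{equation}
Indeed, $G^{-1}=H^{-1}+xx\T/N$ gives $G^{-1}Hx=(1+q_0)x$ and $G^{-1}(\hat\theta-\theta_-)=\ell x/N$, which prove the first two.
The third follows from $y-x\T\hat\theta=\ell-hq_0\ell$.

\subsection{Fluctuation Bounds}
The Gaussian Poincar\'e inequality~\cite[Section~4.1]{bgl} states that $\Var g(Z)\le\E\|\nabla g(Z)\|^2$ if $Z$ is a standard Gaussian vector, $g$ is locally Lipschitz, and $g(Z)$ and $\nabla g(Z)$ are square integrable.
Its use for resolvents is standard~\cite{pastur}.
The map $(z_1,\dots,z_N)\mapsto X$ is $C_1$-Lipschitz in Frobenius norm.
Hence, for smooth $f$ such that $f$ and $\nabla f$ grow at most polynomially,
\begin{equation}\label{eq:poincare}
\Var f(X)\le C_1^2\,\E\|\nabla f(X)\|_F^2 .
\end{equation}
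Suppose that $\|\nabla f\|_F\le L$ everywhere, and let $f_0:=f-\E f(X)$.
Applying Eq.~\eqref{eq:poincare} to $f_0$ and to $f_0^2$ gives
\begin{equation}\label{eq:fourth}
\E f_0^4=\Var(f_0^2)+(\E f_0^2)^2\le4C_1^2L^2\E f_0^2+(\E f_0^2)^2\le5(C_1L)^4 .
\end{equation}
Take $f(X)=v\T x$ for a deterministic vector $v$, and use $\|\E x\|\le C_2$.
This yields the first of the bounds
\begin{equation}\label{eq:moments}
\|v\T x\|_{L^4}\lesssim\|v\|,\qquad \|\Sigma\|\lesssim1,\qquad \E\|x\|^4\lesssim N^2,\qquad \|q_k\|_{L^2}\lesssim1,\qquad \frac1{1-\eta}\le\frac1s\lesssim1 .
\end{equation}
The second follows from the first, and so does the third, since $\|x\|^4\le p\sum_j(e_j\T x)^4$ for the standard basis $(e_j)$.
The fourth uses $|q_k|\le\|x\|^2/(N\lambda)$, and the last uses Eq.~\eqref{eq:basic} with $\Tr\Sigma\le p\|\Sigma\|\lesssim N$.

\begin{lemma}[Fluctuations]\label{lem:fluct}
$\|R-\E R\|_{L^4}\lesssim N^{-1/2}$, and $\|q_k-m_k\|_{L^2}\lesssim N^{-1/2}$ for $k=0,1,2$.
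\end{lemma}
\begin{proof}
We have $\|G\|\le1/\lambda$ and $\|XG\|^2=N\|G\hat\Sigma G\|\le N/\lambda$.
The differential $\dd G=-G(\dd X\T X+X\T\dd X)G/N$ therefore satisfies $\|\dd G\|\lesssim N^{-1/2}\|\dd X\|_F$, and the same bound holds for $\dd H$.
By Eq.~\eqref{eq:BV} and the definition of $q_k$,
\begin{equation}
|\dd R|\le\Bigl(2\lambda\|\theta_*\|^2\|\Sigma\|+3\sigma^2\frac{\Tr\Sigma}{N}\Bigr)\|\dd G\|,
\qquad
|\dd q_k|\le\frac{2\|x\|}{N\lambda}\|\dd x\|+\frac{\|x\|^2}{N}\|\dd H\| .
\end{equation}
Thus $\|\nabla R\|_F\lesssim N^{-1/2}$ everywhere, and $\E\|\nabla q_k\|_F^2\lesssim N^{-2}\E\|x\|^2+N^{-3}\E\|x\|^4\lesssim N^{-1}$.
Apply Eq.~\eqref{eq:fourth} to $R$ and Eq.~\eqref{eq:poincare} to $q_k$.
\end{proof}

\subsection{Evaluation of Two Scalars}
The values in the next lemma are those predicted by the generalized Marchenko--Pastur law~\cite{rubio}.
We derive them directly, with an exchangeability argument of the kind used in Refs.~\cite{yaskov,mourtada}.

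\begin{lemma}[Leave-One-Out Coefficients]\label{lem:scalars}
$\|h-s\|_{L^2}\lesssim N^{-1/2}$ and $\|h^2q_1-s\eta\|_{L^2}\lesssim N^{-1/2}$.
\end{lemma}
\begin{proof}
Let $a:=1/(1+m_0)$.
Since $|h-a|\le|q_0-m_0|$, Lemma~\ref{lem:fluct} gives $\|h-a\|_{L^2}\lesssim N^{-1/2}$.
For $k=1,2$, take the expected trace of $P^k=(\hat\Sigma+\lambda I)GP^k$.
Exchangeability of the samples and $Gx=hHx$ give
\begin{equation}
\frac1N\Tr P^k=\E[hq_k]+\frac\lambda N\E\Tr[GP^k].
\end{equation}
The first term is $\approx am_k$ by the Cauchy--Schwarz inequality.
In the second, replacing $G$ by $H$ costs at most $1/N$, because $H-G$ has rank at most one and $0\preceq H-G\preceq I/\lambda$.
Moreover, $\lambda P^k=s(P^{k-1}-P^k)\Sigma$, so
\begin{equation}\label{eq:monotone}
0\le\frac\lambda N\E\Tr[HP^k]=s(m_{k-1}-m_k).
\end{equation}
We obtain
\begin{equation}\label{eq:trace}
\frac1N\Tr P^k\approx s\,m_{k-1}+(a-s)\,m_k\qquad(k=1,2).
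\end{equation}
For $k=1$, the left-hand side is $1-s=a(1+m_0)-s$, and Eq.~\eqref{eq:trace} rearranges to
\begin{equation}
(a-s)(1+m_0-m_1)\approx0 .
\end{equation}
Since $m_0\ge m_1$ by Eq.~\eqref{eq:monotone}, we conclude that $a\approx s$, which proves the first claim.
For $k=2$, Eq.~\eqref{eq:trace} now gives $\eta\approx sm_1$.
The second claim follows from
\begin{equation}
h^2q_1-s\eta=h^2(q_1-m_1)+(h^2-s^2)m_1+s(sm_1-\eta),
\end{equation}
because $h,s\in(0,1]$ and $|m_1|\lesssim1$.
\end{proof}

\subsection{Derivation of the Risk Equation}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:fluct}, it suffices to show that $\E R\approx\RDE$.
By Eq.~\eqref{eq:BV}, $R$ depends on the noise distribution only through $\sigma^2$, so we may take $\varepsilon_i=\pm\sigma$ with equal probabilities.
Then $\hat\theta=\bar\theta+GX\T\varepsilon/N$ always lies in the ball of radius $\|\theta_*\|+\sigma/\sqrt\lambda\lesssim1$ about the origin, and so does $\theta_-$.
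Conditioning on $\theta_-$ in Eq.~\eqref{eq:moments}, and then using Eq.~\eqref{eq:loo}, we get
\begin{equation}\label{eq:stability}
\|\ell\|_{L^4}\lesssim1,\qquad \|x\T w(\theta_-)\|_{L^4}\lesssim1,\qquad
\E\|\hat\theta-\theta_-\|\le\frac{\E[|\ell|\,\|x\|]}{N\lambda}\lesssim N^{-1/2}.
\end{equation}
The quadratic functions $\calL(\theta)$ and $w(\theta)\T\theta$ have gradients of norm $\lesssim1$ on this ball.
Hence
\begin{equation}\label{eq:swap}
\E R=\E\calL(\hat\theta)\approx\E\calL(\theta_-),\qquad
\E[w(\hat\theta)\T\hat\theta]\approx\E[w(\theta_-)\T\theta_-].
\end{equation}

Now multiply the normal equation~\eqref{eq:normal} by $w(\hat\theta)\T$ and take expectations.
By exchangeability, all $N$ summands contribute equally.
Since $w(\hat\theta)=w(\theta_-)+P(\hat\theta-\theta_-)$, Eq.~\eqref{eq:loo} gives the exact identity
\begin{equation}\label{eq:tested}
\lambda\E[w(\hat\theta)\T\hat\theta]
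=\E[h\ell\,x\T w(\hat\theta)]
=\E[h\,\ell\,x\T w(\theta_-)]+\E[h^2q_1\,\ell^2].
\end{equation}
By Lemma~\ref{lem:scalars}, Eq.~\eqref{eq:stability}, and H\"older's inequality, replacing $h$ by $s$ in the first term on the right and $h^2q_1$ by $s\eta$ in the second causes an error $\lesssim N^{-1/2}$.
Because $(x,y)$ is independent of $\theta_-$,
\begin{equation}
\E[\ell x\mid\theta_-]=\Sigma(\theta_*-\theta_-),\qquad \E[\ell^2\mid\theta_-]=\calL(\theta_-).
\end{equation}
Use Eq.~\eqref{eq:swap} on the left of Eq.~\eqref{eq:tested} and divide by $s=\lambda/\kappa$, recalling that $1/s\lesssim1$.
This yields
\begin{equation}
\E\Bigl[w(\theta_-)\T\bigl[\kappa\theta_--\Sigma(\theta_*-\theta_-)\bigr]\Bigr]\approx\eta\,\E\calL(\theta_-).
\end{equation}
By Proposition~\ref{prop:identity}, the left-hand side equals $\E\calL(\theta_-)-\calL(\theta_\kappa)$.
Since $1/(1-\eta)\lesssim1$, we conclude that
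\begin{equation*}
\E R\approx\E\calL(\theta_-)\approx\frac{\calL(\theta_\kappa)}{1-\eta}=\RDE . \qedhere
\end{equation*}
\end{proof}

\end{document}
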